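# Offline Imitation Learning from Multiple Baselines in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from the logs of $K$ baseline policies. The goal is to match the best baseline in every context, using only a policy class that can represent this behavior. In deterministic environments this is as easy as imitating a single expert. We determine what happens when transitions are random. Suppose that each baseline is run $m$ times in each of $n$ contexts. We prove that vanishing regret is achievable if and only if $m\ge 2\lceil K/2\rceil-1$. In particular, with three baselines and one rollout each, no amount of data suffices. At or above the threshold, the minimax regret for a class of $2^d$ policies is
$$\frac dn+\min\Big\{\frac1m,\ \Big(\frac dn\Big)^{\Theta(1/K^2)}\Big\}$$
up to logarithmic factors. The upper bounds hold for every horizon, and the lower bounds already hold at horizon two. Both obstructions disappear if deterministic baselines can be queried at the logged states.

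## 1 Introduction

A deployed system often has several earlier policies, each good on some inputs and poor on others. Marinov, Agarwal and Trofin (2024) asked whether their logs can be turned into one policy that matches the best of them on every input, without value functions or further interaction. Their algorithm, BC-Max, keeps the trajectory with the highest return in each context and clones it. They analyzed it in environments that are deterministic given the context, and their guarantee does not depend on the number of baselines.

In a stochastic environment, the highest return may be due to luck. Suppose one baseline always earns $0.4$, while another earns $0.5$ with probability $0.6$ and zero otherwise. BC-Max clones the second, which is worse. This only shows that one algorithm fails, and there is reason to expect a repair, since cloning a single deterministic expert is no harder under random transitions (Foster, Block and Misra, 2024). We ask whether any algorithm can combine the baselines from their logs, and at what cost.

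Our contributions are as follows. Write $m_K=2\lceil K/2\rceil-1$ for the smallest odd integer that is at least $K-1$.

- **An exact threshold.** If each baseline is run $m<m_K$ times per context, every learner has regret $\Omega(m^{-5})$, however many contexts it sees. This holds with two actions, horizon two, known transitions, deterministic baselines and a realizable class of two policies. With $m=m_K$, a new algorithm has regret $O((d/n)^{1/(6K^2)})$.
- **The minimax rate.** A second algorithm has regret $O(d/n+(\log K)/m)$. The better of the two algorithms is optimal, up to logarithmic factors and the absolute constant in the exponent. Regret $\eta$ therefore requires either about $1/\eta$ rollouts of each baseline per context, or $d\,\eta^{-\Omega(K^2)}$ contexts.
- **A separation between logs and queries.** If deterministic baselines can be asked for their actions at the logged states, one rollout each gives regret $O(\sqrt{d/n})$ for all $K$. With three baselines, such queries turn an unlearnable problem into an easy one.

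## 2 Setting and Related Work

### 2.1 Problem setting

**Contextual MDP setting.** A context $x\sim D$ is the initial state of an episode of length $H$. States and actions are countable, and the state includes the time step. Transitions are random and may depend on $x$. A trajectory $\tau=(s_h,a_h)_{h\le H}$ has return $r(\tau)\in[0,1]$. Random rewards can be encoded in a final state. Given $x$, a policy $\pi$ has trajectory law $P_\pi$ and value $V_\pi(x)$.

**Goal.** The baselines $\pi_1,\dots,\pi_K$, where $K\ge2$, are unknown and may be randomized. Their laws and values are $P_i$ and $V_i(x)$. With $V^*(x)=\max_iV_i(x)$, the regret is
$$\mathrm{Reg}(\pi)=\mathbb E_{x\sim D}[V^*(x)-V_\pi(x)].$$

**Learning setup.** The learner has a finite class $\Pi$ of deterministic policies. For each of $n$ independent contexts, it sees $m$ independent trajectories of each baseline and their returns. The case $m=1$ is the protocol of Marinov et al. We write $\tau\sim\pi$ if $a_h=\pi(s_h)$ for all $h$, which can be checked from the logs. The letters $c,C$ denote positive absolute constants.

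### 2.2 Related work

**Behavior cloning.** Ross and Bagnell (2010), Rajaraman et al. (2020) and Foster et al. (2024) analyze imitation of one expert. Applying the trajectory-level analysis of Foster et al. to the trajectories selected by BC-Max gives regret $O(d/n)$ in the realizable deterministic problem. Sekhari et al. (2023) and Sriraman et al. (2026) prove separations between offline and interactive learning from noisy experts that are exponential in the horizon. Our separation occurs at horizon two and persists with unlimited data.

**Multiple baselines and offline RL.** Cheng, Kolobov and Agarwal (2020) improve on several baselines by using value functions and interaction. Ren and Xie (2026) study offline RL from trajectory-level rewards under realizability and completeness assumptions on further function classes. Paster, McIlraith and Ba (2022) and Brandfonbrener et al. (2022) show that conditioning on returns fails under random dynamics. Our lower bounds apply to all algorithms.

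**Repeated observations.** Robins and Ritov (1997) identified the difficulty of inference when both propensities and outcomes are unmodeled. The closest precedent for our statistics is Lee and Weidner (2021), who bound treatment effects with polynomials estimated from a few observations per covariate value. Vandermeulen and Scott (2019) find an exact group size for identifying finite mixtures. Our mixtures over contexts have arbitrarily many components, so their result does not apply. We also use two standard devices: selection by pairwise tests (Birgé, 2006), and duality between polynomial approximation and indistinguishable priors (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016).

## 3 Algorithms and Regret Bounds

We use the realizability assumption of Marinov et al., with trajectory laws in place of trajectories.

**Assumption 3.1.** There is $\pi^*\in\Pi$ such that, with probability at least $1-\epsilon$ over $x$, some baseline $i$ has $V_i(x)=V^*(x)$ and $P_i=P_{\pi^*}$. We call these contexts *good*.

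Fix a context and a deterministic policy $\pi$. If $\tau\sim\pi$, then $P_\pi(\tau)$ is the product of the transition probabilities along $\tau$. Hence
$$P_i(\tau)\le P_\pi(\tau)\qquad\text{whenever }\tau\sim\pi. \tag{1}$$
It follows that $\alpha_i(\pi):=P_i(\tau\not\sim\pi)$ is the total variation distance between $P_i$ and $P_\pi$. In particular, $|V_i-V_\pi|\le\alpha_i(\pi)$.

### 3.1 Many rollouts per context

**Algorithm 1.** Let $m\ge2$. Split the rollouts of each baseline into two batches of size $m'=\lfloor m/2\rfloor$.

1. For each logged context and each $\pi\in\Pi$, let $I(\pi)$ be the first baseline whose entire first batch is consistent with $\pi$.
2. Let $S(\pi)$ be the average return of that baseline's second batch, or zero if there is no such baseline.
3. Return the policy $\hat\pi$ with the largest average of $S$ over the contexts.

**Theorem 3.2.** Under Assumption 3.1, Algorithm 1 satisfies
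$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le C\Big(\epsilon+\frac{\log(2|\Pi|)}n+\frac{\log K}m\Big).$$

*Proof.* Set $V_I=\alpha_I=0$ if $I(\pi)$ does not exist. A union bound gives $\mathbb P(\alpha_I>u)\le Ke^{-m'u}$, so $\mathbb E\alpha_I\le b:=(1+\log K)/m'$. Define $g(\pi)=\mathbb E[V^*-V_{I(\pi)}]$. Then
$$\mathrm{Reg}(\pi)\le g(\pi)+b,\qquad g(\pi^*)\le\epsilon+b.$$
Since $0\le V^*-V_I\le1$ and the batches are independent, $\mathbb E(S(\pi)-V^*)^2\le g(\pi)+1/(4m')$. Thus $X_\pi=S(\pi^*)-S(\pi)\in[-1,1]$ satisfies
$$\mathbb EX_\pi=g(\pi)-g(\pi^*),\qquad \mathbb EX_\pi^2\le2\,\mathbb EX_\pi+4g(\pi^*)+1/m'.$$
By Bernstein's inequality, with probability $1-\delta$, all the empirical means obey
$$\mathbb EX_\pi-\bar X_\pi\le\tfrac14\mathbb EX_\pi^2+4\log(|\Pi|/\delta)/n.$$
Since $\bar X_{\hat\pi}\le0$, we get $g(\hat\pi)\le C(\epsilon+b+\log(|\Pi|/\delta)/n)$. Integrating the tail proves the claim. ∎

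### 3.2 The fewest possible rollouts

Algorithm 1 has a bias of order $1/m$, because a baseline that rarely departs from $\pi$ can pass its screen. We remove the bias by comparing two policies through a polynomial that accounts for every baseline that might represent either one.

**The comparison statistic.** Fix a context and an ordered pair $(\pi,\pi')$. Write $\alpha_i=\alpha_i(\pi)$ and $\alpha_i'=\alpha_i(\pi')$. Let $\mathcal E$ be the set of trajectories consistent with $\pi$ but not with $\pi'$, and let $\mathcal E'$ be the reverse. For $i\ne j$ and independent rollouts $\tau_i,\tau_j$ of these baselines, put
$$Y_{ij}=\mathbb E\big[(r(\tau_i)-r(\tau_j))\,\mathbf 1(\tau_i\in\mathcal E,\ \tau_j\in\mathcal E')\big].$$

A *split* $\sigma=(L,R)$ is an ordered pair of disjoint nonempty subsets of $[K]$, with size $|\sigma|=|L|+|R|$. It has *level* $0$ if $|L|,|R|<K/2$. Otherwise its level is $|\sigma|-\lceil K/2\rceil$, which lies between $1$ and $J:=\lfloor K/2\rfloor$.

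A *pattern* on $\sigma$ is an array $G:L\times R\to\{1,2\}$ of the following form.

- At level $0$, exactly one entry is $1$.
- At a positive level with $|L||R|$ odd, all entries are $1$.
- At a positive level with $|L||R|$ even, exactly one entry is $2$.

The entries always have an odd sum. There are at most $3^KK^2/4$ patterns in total. With $\Lambda=64^K$, define
$$T_G=\Lambda^{-|\sigma|}\prod_{k\notin L\cup R}\alpha_k\alpha_k'\prod_{(i,j)\in L\times R}Y_{ij}^{G(i,j)},$$
$$U_0=2\Big(\prod_k\alpha_k'-\prod_k\alpha_k+\sum_{G\text{ of level }0}T_G\Big),\qquad U_l=\sum_{G\text{ of level }l}T_G\quad(1\le l\le J).$$
For a parameter $\xi\in(0,1]$, let $\kappa=1+2/K$ and $\theta_l=\xi^{\kappa^{-l}/4}$. The statistic is
$$F(\pi,\pi')=\frac{2^JU_0}{\theta_0^2}+\sum_{l=1}^J\frac{2^{J-l}U_l}{\theta_{l-1}}.$$
Exchanging the policies replaces $Y_{ij}$ by $-Y_{ji}$. Patterns have odd sums and are closed under transposition, so $F(\pi',\pi)=-F(\pi,\pi')$.

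**Estimation from $m_K$ rollouts.** Estimate each product without bias by using a fresh rollout for each occurrence of a baseline. We count the occurrences.

- A baseline outside the split occurs twice. This requires $K\ge3$, where $m_K\ge3$.
- At level $0$, a baseline in the split occurs at most $2(\lceil K/2\rceil-1)<m_K$ times.
- At a positive level with $|L|,|R|\le K-2$, it occurs at most $K-1\le m_K$ times.
- If one side has size $K-1$, it occurs at most $K-1$ times for even $K$, and at most $K$ times for odd $K$. In both cases this is $m_K$.

After antisymmetrizing, we obtain an unbiased antisymmetric estimate $\hat F$. The estimates of all the $T_G$ have total absolute value at most $1$, so
$$|\hat F|\le W:=5\cdot2^J\xi^{-1/2}.$$

**Algorithm 2.**

1. For each pair of policies, compute the average $\bar F(\pi,\pi')$ of $\hat F(\pi,\pi')$ over the logged contexts.
2. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{\pi'\in\Pi}\bar F(\pi,\pi')$.

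**Theorem 3.3.** Suppose that Assumption 3.1 holds, $m\ge m_K$, and $\xi=\epsilon+\log(2|\Pi|)/n\le1$. Then Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le C\,\xi^{1/(6K^2)}.$$

The main step is an inequality that holds separately in each context.

**Lemma 3.4.** In a good context, let $\pi'\in\Pi$ and $\Delta=V_{\pi^*}-V_{\pi'}$. Then
$$F(\pi^*,\pi')\ge\theta_J^{-1}\big(2^{-13}\Delta_+\big)^{K^2/2}-2^{J+1}.$$

*Proof.* Take $\pi=\pi^*$. The context is good, so $\prod_k\alpha_k=0$. Write $B=\prod_k\alpha'_k$.

The laws $P_\pi$ and $P_{\pi'}$ agree on trajectories consistent with both policies. Hence $P_\pi(\mathcal E)=P_{\pi'}(\mathcal E')=:\rho$. If $\rho=0$, then $\Delta=0$, all $Y_{ij}$ vanish and $F\ge0$. Assume $\rho>0$.

*Step 1: decomposing the contrasts.* Let $p_i=P_i(\mathcal E)$. Let $v$ and $v_i$ be the mean returns conditional on $\mathcal E$ under $P_\pi$ and $P_i$, with $v_i=v$ if $p_i=0$. Define $p_i',v',v_i'$ in the same way from $\mathcal E'$ and $\pi'$. Then $\Delta=\rho(v-v')$, and
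$$p_i\le\min(\rho,\alpha_i'),\qquad \rho-p_i\le\alpha_i,\qquad |v_i-v|\le\alpha_i/\rho. \tag{2}$$
The last bound holds because (1) gives $\rho v=p_iv_i+(\rho-p_i)\tilde v$ for some $\tilde v\in[0,1]$. The same bounds hold with primed and unprimed quantities exchanged.

Now $Y_{ij}=p_ip_j'(v_i-v_j')=z_{ij}+e_{ij}+e_{ij}'$, where
$$z_{ij}=p_ip_j'\Delta/\rho,\qquad e_{ij}=p_ip_j'(v_i-v),\qquad e'_{ij}=p_ip_j'(v'-v_j').$$
By (2), each of these three terms is at most $\alpha_i'\alpha_j$ in absolute value. Moreover,
$$|e_{ij}|\le\alpha_i\min(\alpha_i',\alpha_j),\qquad |e'_{ij}|\le\alpha_j'\min(\alpha_i',\alpha_j). \tag{3}$$

Let $Z_G$ be $T_G$ with every $Y_{ij}$ replaced by $z_{ij}$. Define
$$M_\sigma=\max_{G\text{ on }\sigma}|Z_G|,\qquad N_\sigma=\Lambda^{-|\sigma|}\prod_{k\notin L\cup R}\alpha_k\alpha_k'\prod_{L\times R}|z_{ij}|.$$
If $\Delta\ge0$, then $Z_G\ge0$. If $\Delta<0$, then $V_{\pi'}-\alpha_j'\le V_j\le V_{\pi^*}$ gives $|\Delta|\le\alpha_j'$ for every $j$, and so $|z_{ij}|\le\alpha_i'\alpha_j'$. In either case,
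$$Z_G\ge|Z_G|-2\Lambda^{-2}B. \tag{4}$$

*Step 2: bounding errors by smaller splits.* Expand $T_G$ by choosing one of the three terms in each factor $Y_{ij}$. Say that choosing $e_{ij}$ *charges* $i$, and choosing $e_{ij}'$ charges $j$. The term with no charges is $Z_G$. Consider a term whose set $Q$ of charged baselines is nonempty.

- Suppose $R\subseteq Q$. For each $j\in R$, select one factor $e'_{ij}$, which is at most $\alpha_i'\alpha_j'$ in absolute value. Each $i\in L$ not involved in these selections has an unused factor bounded by $\alpha_i'$. The term is therefore at most $\Lambda^{-|Q|}B$ in absolute value.
- Suppose $L\subseteq Q$. The symmetric argument bounds the term by $\prod_k\alpha_k=0$.
- Otherwise $\sigma'=(L\setminus Q,R\setminus Q)$ is a split. By (3), each $k\in Q$ has its own factor bounded by $\alpha_k\alpha_k'$. Every factor within $\sigma'$ is a $z_{ij}$. The term is therefore at most $\Lambda^{-|Q|}N_{\sigma'}$ in absolute value. If $\sigma$ has level $0$, all but at most one of these $z_{ij}$ are squared, and the bound improves to $\Lambda^{-|Q|}M_{\sigma'}$.

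In the last case, $\sigma'$ has level $0$ if $\sigma$ does, and a lower level than $\sigma$ otherwise. Put
$$\nu_l=\max\{B,\ N_\sigma:\text{level}(\sigma)\le l\},\qquad \mu_0=\max\{B,\ M_\sigma:\text{level}(\sigma)=0\},$$
and let $\mu_l=\nu_{l-1}$ for $l\ge1$.

Each baseline occurs in at most $K$ factors, so at most $3^{K|Q|}$ terms have charged set $Q$. Together with (4), this shows that a pattern of level $l$ satisfies
$$T_G\ge|Z_G|-\mu_l\big(2\Lambda^{-2}+(1+3^K/\Lambda)^K-1\big)\ge|Z_G|-3K3^K\mu_l/\Lambda.$$
Summed over the patterns of level $l$, the subtracted terms total at most $\frac34K^3(9/64)^K\mu_l\le\mu_l/2$.

*Step 3: combining the levels.* At level $0$ we have $M_\sigma\ge N_\sigma^2$, so Step 2 gives
$$U_0\ge\mu_0\ge\nu_0^2.$$
At a positive level, $|L||R|\ge K/2$. Hence $\max_{L\times R}|z_{ij}|\ge N_\sigma^{2/K}$, and $M_\sigma\ge N_\sigma^\kappa$. Since $\nu_{l-1}\le1$, it follows that
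$$U_l\ge\max_{\text{level}(\sigma)=l}N_\sigma^\kappa-\nu_{l-1}/2\ge\nu_l^\kappa-2\nu_{l-1}.$$
Let $y_l=\nu_l/\theta_l$. We have $\theta_l^\kappa=\theta_{l-1}$, and $y^s\ge y-1$ for $y\ge0$ and $s\ge1$. The sum therefore telescopes:
$$F\ge2^J(y_0-1)+\sum_{l=1}^J2^{J-l}(y_l-1-2y_{l-1})\ge\nu_J/\theta_J-2^{J+1}.$$

*Step 4: some split detects the gap.* Suppose $\Delta>0$, and note that $\rho\ge\Delta$. Let
$$L=\{i:p_i\ge\rho/2\},\qquad R=\{j\notin L:p_j'\ge\rho/2\}.$$
The set $L$ is nonempty because some $\alpha_i$ vanishes. By (2), $\alpha_k,\alpha_k'\ge\rho/2$ outside $L\cup R$, and $\alpha_i'\ge\rho/2$ on $L$.

If $R$ is empty, then $B\ge(\Delta/2)^K\ge(\Delta/2)^{K^2/2}$. Otherwise consider $N_{(L,R)}$. Each of its factors $\alpha_k\alpha_k'$ and $z_{ij}$ is at least $(\Delta/2)^2$. Their number is $K-1+(|L|-1)(|R|-1)\le K^2/4$. In both cases,
$$\nu_J\ge\Lambda^{-K}(\Delta/2)^{K^2/2}=(2^{-13}\Delta)^{K^2/2}.\qquad∎$$

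*Proof of Theorem 3.3.* Define
$$\Psi(\pi')=\mathbb E_x\Big[\mathbf 1(x\text{ good})\big(2^{-13}(V^*-V_{\pi'})_+\big)^{K^2/2}\Big].$$
Let $\Gamma=\max_{\pi'}(\mathbb E\bar F-\bar F)(\pi^*,\pi')$ and $\beta=2^{J+1}+W\epsilon+\Gamma$. Hoeffding's maximal inequality gives $\mathbb E\Gamma\le W\sqrt{2\xi}$, so $\mathbb E\beta\le15\cdot2^J$.

By Lemma 3.4, every $\pi'$ satisfies
$$\bar F(\pi^*,\pi')\ge\Psi(\pi')/\theta_J-\beta\ge-\beta.$$
The choice of $\hat\pi$ then gives $\bar F(\hat\pi,\pi^*)\ge-\beta$. By antisymmetry, $\Psi(\hat\pi)\le2\beta\theta_J$. Jensen's inequality yields
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\epsilon+2^{13}\big(30\cdot2^J\theta_J\big)^{2/K^2}.$$
Finally, $\kappa^J\le e<3$, so $\theta_J\le\xi^{1/12}$. ∎

**Implementation details.** These guarantees are statistical. Both algorithms search over $\Pi$, and Algorithm 2 also sums exponentially many terms in $K$. Algorithm 2 may be run with any known upper bound on $\epsilon$.

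## 4 Lower bounds

Let $\mathfrak R(n,m,K,d)$ be the minimax expected regret under Assumption 3.1 with $\epsilon=0$, in the worst case over classes of at most $2^d$ policies. The learner knows the class and may output any policy, including a randomized one outside it.

The idea of the lower bounds is as follows. A valid comparison of two policies must vanish when a baseline equal to the first ties with a baseline equal to the second. The learner does not know which baselines these are. This forces a factor $\prod_{i\in L,j\in R}(V_i-V_j)$, whose degree can be $K-1$ in one baseline, or about $K^2/4$ in total. The comparison must also change sign, which explains the parity in $m_K$.

**The construction.** Contexts are uniform on $[d]\times[N]$, where $N$ is large. We call the first coordinate the *block*. The first action chooses a side, left or right. The next state consists of the context, the side and a uniform label $z\in[N]$. The second action is to continue or to quit. The class $\Pi$ consists of the $2^d$ policies that choose one side per block and always continue.

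Partition $[K]$ into nonempty sets $L$ and $R$, and let $q=|L||R|$. Baselines in $L$ go left and the others go right. Each context has a hidden bijection $\phi:[N]\to\{1/N,\dots,1\}$. It also has a *configuration* $(t_L,t_R,u,w)$, where $u,w\in\mathbb R^K$ satisfy
$$|u_k-t_{\mathrm{side}(k)}|\le w_k\le\tfrac12-|u_k|.$$
Quitting pays zero. Continuing on side $A$ pays $\mathbf 1(\phi(z)\le\frac12+t_A)$. Baseline $k$ quits exactly when
$$\phi(z)\in\big(\tfrac12+u_k-w_k,\ \tfrac12+u_k+w_k\big].$$
As $N\to\infty$, a rollout of baseline $k$ wins, loses or quits with probabilities
$$\tfrac12+u_k-w_k,\qquad \tfrac12-u_k-w_k,\qquad 2w_k. \tag{5}$$
Let $\mathcal Q_{u,w}$ be the product law of these $Km$ outcomes. A *test polynomial* is a function $f(u,w)=\mathbb E_{\mathcal Q_{u,w}}\varphi$, where $\varphi$ is a function of the outcomes with $|\varphi|\le1$.

Call a configuration *left-good* if $t_L\ge t_R$ and $w_i=0$ for some $i\in L$. In that case a best baseline goes left and always continues. Define *right-good* symmetrically.

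For $0<h\le1/8$, let $\mathcal T_h$ be the set of all $(u,w)$ of the form
$$u_k=t+y_k-y_k',\qquad w_k=y_k+y_k',\qquad t,y_k,y_k'\in[0,h], \tag{6}$$
with $y_i=y_i'=y_j=y_j'=0$ for some $(i,j)\in L\times R$. With $t_L=t_R=t$, these configurations are both left-good and right-good. We call them *ties*. Write $\operatorname{osc}f=\max_{\mathcal T_h}f-\min_{\mathcal T_h}f$, and let $\mathbf 1_L$ be the indicator vector of $L$.

Additional baselines that always quit reveal nothing. Hence a lower bound from this construction with $K'\le K$ baselines also holds for $K$.

**Lemma 4.1.** Let $0<\gamma\le h$. Suppose that every test polynomial satisfies
$$f(\gamma\mathbf 1_L,0)-f(-\gamma\mathbf 1_L,0)\le\operatorname{osc}f+2d/n.$$
Then $\mathfrak R(n,m,K,d)\ge\gamma/8$.

*Proof.* Let $\zeta_\pm$ be the configurations with $t_L=\pm\gamma$, $t_R=0$ and $w=0$. Then $\zeta_+$ is left-good and $\zeta_-$ is right-good. Write $\mathcal Q_\pm$ for their outcome laws, and $\mathcal Q_\mu$ for the mixture under a distribution $\mu$ on $\mathcal T_h$. The finite-dimensional minimax theorem gives
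$$\min_{\mu,\mu'}\|\mathcal Q_++\mathcal Q_\mu-\mathcal Q_--\mathcal Q_{\mu'}\|_1=\max_f\big[f(\gamma\mathbf 1_L,0)-f(-\gamma\mathbf 1_L,0)-\operatorname{osc}f\big]\le\frac{2d}n.$$
For minimizers $\mu,\mu'$, define the *left prior* $\frac12(\delta_{\zeta_+}+\mu)$ and the *right prior* $\frac12(\delta_{\zeta_-}+\mu')$. Their outcome laws are within $d/(2n)$ in total variation.

Draw a uniform side $\omega_b$ for each block $b$. Independently for every context in that block, draw a configuration from the prior of side $\omega_b$, and a uniform bijection $\phi$. Every resulting instance satisfies Assumption 3.1 with $\epsilon=0$.

Let $N\to\infty$. With probability $1-o(1)$, the logged contexts and an independent test context are distinct, and so are the labels within each logged context. The values of $\phi$ at distinct labels form a sample without replacement. Up to $o(1)$ in total variation, the labels are therefore independent noise, and the outcomes follow $\mathcal Q_{u,w}$. Also, given $\omega$ and its block, the test configuration is independent of the logs.

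In this limit, changing $\omega_b$ changes the law of one logged record by at most $1/(2n)$. It thus changes the law of all the logs by at most $1/2$. So the learner chooses the side opposite to $\omega_b$ at the test context with probability at least $1/4$. Independently, the test configuration is not a tie with probability $1/2$, and the wrong side then costs at least $\gamma-o(1)$. ∎

The next lemma shows that a polynomial of low degree cannot separate $\zeta_+$ from $\zeta_-$ without also varying over the ties.

**Lemma 4.2.** Let $f(u,w)$ be a real polynomial of total degree at most $M$. Suppose that $\lambda\mapsto f(\lambda\mathbf 1_L,0)$ has no term of odd degree $q$ or more. Then, for $\gamma=h/(16qM^2)$,
$$f(\gamma\mathbf 1_L,0)-f(-\gamma\mathbf 1_L,0)\le\operatorname{osc}f.$$

*Proof.* Subtract a constant so that $|f|\le A:=\frac12\operatorname{osc}f$ on $\mathcal T_h$. Let $f_k$ be the homogeneous part of degree $k$.

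Fix $(i,j)\in L\times R$. Composing $f$ with the linear map (6) gives a polynomial $g$ bounded by $A$ on $[0,h]^{2K-3}$. Take $s\in[-1,1]^{2K-3}$, with positive and negative parts $s^+$ and $s^-$. The polynomial $g(\lambda s^++\lambda's^-)$ is bounded by $A$ on $[0,h]^2$.

Markov's inequality states that a polynomial $p$ of degree at most $M$ satisfies $\|p'\|_\infty\le(2M^2/h)\|p\|_\infty$ on $[0,h]$. Applying it repeatedly bounds the Taylor coefficients in $(\lambda,\lambda')$ at the origin. Evaluating the part of degree $k$ at $(1,-1)$ gives
$$|g_k(s)|\le A\sum_{a=0}^k\frac{(2M^2/h)^k}{a!\,(k-a)!}\le A(4M^2/h)^k.$$
Every point $(u,0)$ with $u_i=u_j$ and $\|u\|_\infty\le1$ is the image of such an $s$: take $t=u_i$ and $y_l=-y_l'=(u_l-t)/2$. By homogeneity,
$$|f_k(u,0)|\le A\big(4M^2\|u\|_\infty/h\big)^k\quad\text{if }u_i=u_j\text{ for some }(i,j)\in L\times R. \tag{7}$$

Let $u^0$ take the values $0,|R|,\dots,(|L|-1)|R|$ on $L$, and the values $0,-1,\dots,-(|R|-1)$ on $R$. The differences $u_i^0-u_j^0$ run over $0,\dots,q-1$. So for each integer $0\le a<q$, the point $u^0-a\mathbf 1_L$ satisfies the condition in (7) and has sup norm at most $q$. For $k<q$, taking a $k$-th finite difference gives
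$$k!\,f_k(\mathbf 1_L,0)=\sum_{a=0}^k(-1)^a\binom ka f_k(u^0-a\mathbf 1_L,0).$$
Hence $\gamma^k|f_k(\mathbf 1_L,0)|\le A(8qM^2\gamma/h)^k=A2^{-k}$. Only odd $k<q$ contribute to the difference in the statement. It is therefore at most $2A\sum_{k\text{ odd}}2^{-k}\le2A$. ∎

**Necessity of $m_K$ rollouts.**

**Theorem 4.3.** If $1\le m<m_K$, then $\mathfrak R(n,m,K,1)\ge c/m^5$ for every $n$.

*Proof.* Use $K'=\min(K,m+2)$ baselines, so that $m<m_{K'}$. Take $|L|=1$, $q=K'-1$ and $h=1/8$.

A test polynomial has total degree at most $M=K'm$. Since $L$ is a single baseline, $f(\lambda\mathbf 1_L,0)$ has degree at most $m$. The smallest odd integer that is at least $q$ is $m_{K'}>m$. Thus Lemma 4.2 applies to every test polynomial, with
$$\gamma=\frac1{128(K'-1)K'^2m^2}\ge\frac1{2304\,m^5}.$$
Lemma 4.1 completes the proof. ∎

**Tightness of the rates.**

**Theorem 4.4.** Let $m\ge1$, $1\le d\le n$ and $\xi=d/n$. Then
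$$\mathfrak R(n,m,K,d)\ge c\,\xi+\frac{c}{\log^{7/2}(e/\xi)}\min\Big\{\frac1m,\ \frac{\xi^{1/\lfloor K^2/4\rfloor}}{\sqrt m}\Big\}.$$

*Proof.* It suffices to prove each term separately.

The first is the usual bound from unseen states (Rajaraman et al., 2020). Take $d$ contexts of mass $1/(2n)$ each, and one dummy context. In each of the $d$ contexts, reward one of two actions, chosen uniformly, and let all baselines play it. Each context is unseen with probability at least $1/2$, which gives regret at least $d/(8n)$.

For the second term, let $\ell=\log(e/\xi)$. Use $K'=\min(K,2\lceil\sqrt\ell\rceil)$ baselines, split as evenly as possible, so that $q=\lfloor K'^2/4\rfloor$. Put
$$\beta=\xi/2,\qquad h=\frac1{32}\min\Big\{\frac1{K'm},\frac{\beta^{1/q}}{\sqrt{K'm}}\Big\},\qquad k_0=\lceil\log_2(32/\beta)\rceil.$$

We approximate a test polynomial $f$ by one of low degree. For complex $u_k$,
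$$|\tfrac12+u_k|+|\tfrac12-u_k|\le\sqrt{1+4|u_k|^2}\le1+2|u_k|^2.$$
So the absolute values of the three expressions in (5) sum to at most $1+2|u_k|^2+4|w_k|$. It follows that $|f|\le e$ on the complex polydisc
$$\|u\|_\infty\le\frac1{2\sqrt{K'm}},\qquad\|w\|_\infty\le\frac1{8K'm}.$$
Let $f_{k,k'}$ be the part of $f$ of degree $k$ in $u$ and $k'$ in $w$. On the box $\|u\|_\infty,\|w\|_\infty\le2h$, Cauchy's estimate for $(\lambda,\lambda')\mapsto f(\lambda u,\lambda'w)$ gives
$$|f_{k,k'}|\le e\,(4h\sqrt{K'm})^k(16hK'm)^{k'}\le e\,(\beta^{1/q}/8)^k\,2^{-k'}.$$
Let $f^\circ$ be the sum of the parts with $k<q$ and $k'<k_0$. On the same box,
$$|f-f^\circ|\le\tfrac{2e}7\beta+\tfrac{16e}7\,2^{-k_0}\le\beta.$$

Lemma 4.2 applies to $f^\circ$ with $M=q+k_0$ and $\gamma=h/(16qM^2)$. The box contains $\mathcal T_h$ and the points $(\pm\gamma\mathbf 1_L,0)$, so
$$f(\gamma\mathbf 1_L,0)-f(-\gamma\mathbf 1_L,0)\le\operatorname{osc}f+4\beta.$$
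Since $4\beta=2d/n$, Lemma 4.1 gives $\mathfrak R\ge h/(128qM^2)$.

Finally, $K'=O(\sqrt\ell)$ and $q,M=O(\ell)$. If $K'=K$, then $\beta^{1/q}\ge\frac12\xi^{1/\lfloor K^2/4\rfloor}$. If $K'<K$, then $q\ge\ell$ and $\beta^{1/q}\ge1/e$. Substituting proves the claim. ∎

For $s\ge0$ we have $s/\sqrt m\ge\min(1/m,s^2)$. Also $\lfloor K^2/4\rfloor\ge2K^2/9$. Combining the four theorems therefore gives the result stated in the abstract.

**Corollary 4.5.** For fixed $m,d\ge1$ and $K\ge2$, the regret $\mathfrak R(n,m,K,d)$ tends to zero as $n\to\infty$ if and only if $m\ge m_K$. For all $m\ge m_K$ and $\xi=d/n\le1$,
$$c\,\xi+\frac{c\min\{1/m,\ \xi^{9/K^2}\}}{\log^{7/2}(e/\xi)}\ \le\ \mathfrak R(n,m,K,d)\ \le\ C\xi+C\min\Big\{\frac{\log K}m,\ \xi^{1/(6K^2)}\Big\}.$$

We do not determine the constant in the exponent, or the exact size of the limiting regret below the threshold.

## 5 Case study: Logging a stochastic system

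The compiler studied by Marinov et al. is deterministic, so one run of each baseline per module suffices. For a stochastic system, Corollary 4.5 shows that adding contexts is a poor substitute for repeating them. Two changes to the logging avoid this cost. The estimators are standard: the balance heuristic of Veach and Guibas (1995), and common random numbers as used by Ng and Jordan (2000).

**Proposition 5.1.** Let $m=1$, and suppose that Assumption 3.1 holds. Expected regret $C(\epsilon+\sqrt{\log(2|\Pi|)/n})$ is achievable in either of the following cases.

1. The baselines are deterministic and can be queried for their actions at the logged states.
2. The $K$ rollouts in a context share the environment's random seed, which together with the actions determines the trajectory.

*Proof.* In the first case, queries reveal the number $\#(\tau)$ of baselines consistent with a logged trajectory $\tau$. Let
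$$S(\pi)=\sum_i\frac{r(\tau_i)\,\mathbf 1(\tau_i\sim\pi)}{\#(\tau_i)}.$$
For $\tau\sim\pi$ we have $\sum_iP_i(\tau)=\#(\tau)P_\pi(\tau)$. Hence $\mathbb E[S(\pi)\mid x]=\mathbb E_{P_\pi}[r\,\mathbf 1(\#\ge1)]$. Given $x$, the score is a sum of independent $[0,1]$ variables with total mean at most $1$, so $\mathbb Ee^{S(\pi)}\le e^{e-1}$.

In the second case, let $S(\pi)$ be the return of a logged trajectory consistent with $\pi$, or zero if there is none. Such a trajectory is the one $\pi$ would produce with that seed.

In both cases $\mathbb E[S(\pi)\mid x]\le V_\pi(x)$, with equality for $\pi^*$ in good contexts. Maximize the average score. The maximal inequality for subexponential variables gives the bound. ∎

The baselines in Theorem 4.3 are deterministic, so either change makes those instances learnable at rate $n^{-1/2}$ with no additional rollouts.

## References

- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
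- Brandfonbrener, D., Bietti, A., Buckman, J., Laroche, R., and Bruna, J. (2022). When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*.
- Cheng, C.-A., Kolobov, A., and Agarwal, A. (2020). Policy improvement via imitation of multiple oracles. *NeurIPS*.
- Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Lee, S., and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Marinov, T. V., Agarwal, A., and Trofin, M. (2024). Offline imitation learning from multiple baselines with applications to compiler optimization. arXiv:2403.19462.
- Ng, A. Y., and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
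- Paster, K., McIlraith, S., and Ba, J. (2022). You can't count on luck: Why decision transformers and RvS fail in stochastic environments. arXiv:2205.15967.
- Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- Ren, X., and Xie, T. (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Ross, S., and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Sekhari, A., Sridharan, K., Sun, W., and Wu, R. (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.
- Sriraman, V., Liu, P., Hsu, D., and Block, A. (2026). Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
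- Vandermeulen, R. A., and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*.
- Veach, E., and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.
- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*.
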